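# Thintron: Budgeted Online Kernel Learning Beyond the Norm Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online kernel learning when the budget is too small. If the competitor satisfies $\|f\|^2=B+1$, every deterministic algorithm that stores $B$ examples can be made to err on every round of a separable sequence. We determine what randomized algorithms can achieve at and beyond this barrier against an oblivious adversary. We first present Thintron, an efficient and parameter-free algorithm based on random removal and projection. On separable sequences its mistake rate is $O(1-B/\|f\|^2)$, which is optimal. We then reduce the online problem to a problem about sparse classifiers on finite samples. The reduction gives an inefficient learner whose asymptotic mistake rate on any sequence is at most a constant times the sum of the competitor's average hinge loss and $\max\{0,1-B/\|f\|^2\}$, which is again optimal. It also shows that, far beyond the barrier, the best advantage over random guessing on separable sequences is $\Theta(B/\|f\|^2)$.

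## 1 Introduction

A kernel Perceptron stores every example that it misclassifies. Budgeted algorithms store at most $B$ examples, and in return they compete only with hypotheses of norm at most some $U$. Let $M_T$ be the set of rounds with a mistake and $L_T(f)$ the cumulative hinge loss of $f$. Forgetron (Dekel, Shalev-Shwartz, and Singer 2008) allows $U$ of order $\sqrt{B/\ln B}$. RBP (Cesa-Bianchi and Gentile 2006) satisfies, for $\gamma>1$ and up to terms independent of $T$,

$$\mathbb E|M_T|\le \gamma L_T(f),\qquad U\le\tfrac{\gamma-1}{\gamma+1}\sqrt B. \tag{1}$$

Ahpatron (Liao et al. 2024) removes half of its examples and projects them onto the rest. It is deterministic and satisfies

$$|M_T|\le L_T(f)+O\Big(\tfrac{U}{\sqrt B}L_T(f)+U\sqrt B\Big),\qquad U\le \tfrac14\sqrt B. \tag{2}$$

All of these results stop short of $U=\sqrt{B+1}$. At that norm, Dekel, Shalev-Shwartz, and Singer force a mistake on every round by always presenting the one of $B+1$ orthonormal vectors that is not stored. We call this the *norm barrier*.

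That adversary must know which examples are stored, and a sequence fixed in advance cannot know this about a randomized algorithm. Moreover, the budget is set by the hardware and the norm by the data, so a learner may well find itself on the wrong side of the barrier. We therefore ask: *If the budget falls short by a given fraction, what fraction of the predictions must be lost?*

We answer this question up to absolute constants in terms of the *deficit*

$$\Delta(f)=\max\{0,\,1-B/\|f\|^2\}.$$

### Main Results

**Mistake Bound of Thintron.** For every sequence and every $f$ in the RKHS,

$$\mathbb E|M_T|=O\Big(\Delta(f)\,T+\sqrt{T L_T(f)}+B\ln(2B)\Big). \tag{3}$$

Thintron has no parameter other than $B$, and it has the same time and space complexity as Ahpatron. On separable sequences at the barrier, its mistake rate is $O(1/B)$, whereas the deterministic rate is $1$.

**Optimal Mistake Bound with Noise.** There is a learner with budget $B$ such that, for every sequence and every $f$,

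$$\mathbb E|M_T|=O\big(L_T(f)+\Delta(f)\,T\big)+o(T). \tag{4}$$

Both terms are necessary. The coefficient of $L_T(f)$ stays bounded up to $\|f\|^2=B$, where any deterministic learner needs a coefficient of at least $2B$. This learner is not efficient.

**Far Beyond the Barrier.** On sequences separable with $\|f\|^2\le N$, where $N>B$ is an integer, the optimal mistake rate lies between $\frac12-\frac{B}{2N}$ and $\frac12-\frac{B}{28N}$.

### Related Work

Sutskever (2009) gives a unified analysis of Forgetron and RBP. BOGD (Zhao et al. 2012) removes a random example and reweights the others without bias. Li and Liao (2023, 2024) prove data-dependent regret bounds for algorithms that remove half of the examples. In the worst case, the regret bounds of these last three papers are of order $T$ or larger once $U\approx\sqrt B$. Projection onto the stored examples comes from Projectron (Orabona, Keshet, and Caputo 2008) and Ahpatron. Our removal step combines it with unbiased reweighting.

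In the batch setting, Cotter, Shalev-Shwartz, and Srebro (2013) show that $O(\|f\|^2)$ support vectors suffice to compete with the hinge loss of $f$, and that this order is necessary. We bound the error when the support size is exactly $\|f\|^2$ or smaller. A similar gap between deterministic and randomized eviction is well known in paging (Fiat et al. 1991).

The proof of (4) borrows three tools:

- The barrier method of Batson, Spielman, and Srivastava (2012), in a randomized form close to those of Lee and Sun (2018), Cohen, Musco, and Pachocki (2016), and Dolbeault and Chkifa (2023).
- Voting over Perceptron iterates (Freund and Schapire 1999).
- The choice of a random time scale in selective prediction (Drucker 2013; Qiao and Valiant 2019).

## 2 Problem Setting and Preliminaries

### Notations

Let $\mathcal I_T=\{(\mathbf x_t,y_t)\}_{t\in[T]}$, with $\mathbf x_t\in\mathbb R^d$ and $y_t\in\{-1,1\}$. The kernel $\kappa$ is positive semidefinite with $\kappa(\mathbf x,\mathbf x)\le1$, and $\mathcal H$ is its RKHS. To an example $(\mathbf x,y)$ we associate $z=y\kappa(\mathbf x,\cdot)$. Thus $\|z\|\le1$ and $\langle f,z\rangle=yf(\mathbf x)$.

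The hinge loss of $f$ is $\max\{0,1-\langle f,z\rangle\}$, and the *ramp loss* is the minimum of the hinge loss and $1$. Their sums over $\mathcal I_T$ are $L_T(f)$ and $R_T(f)\le L_T(f)$. We write $\mathrm{clip}(s)=\max\{-1,\min\{1,s\}\}$ and set $\Delta(0)=0$. Constants hidden in $O(\cdot)$ are absolute.

### Budgeted Online Kernel Learning

A *learner with budget $B$* keeps an active set $S_t$ with $S_1=\emptyset$, $|S_t|\le B$ and $S_{t+1}\subseteq S_t\cup\{(\mathbf x_t,y_t)\}$. At round $t$ it may evaluate $\kappa$ on pairs taken from $\mathbf x_t$ and the stored instances. It has no other access to instances. It may toss coins and remember labels and kernel values. It predicts $\hat y_t$ and then receives $y_t$. We set $M_T=\{t\in[T]:\hat y_t\ne y_t\}$.

The adversary is *oblivious*: $\mathcal I_T$ is arbitrary, but it does not depend on the learner's coins.

### The Norm Barrier

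The following lower bound adapts the orthonormal construction of Dekel, Shalev-Shwartz, and Singer (2008). All proofs are in the appendix.

**Theorem 1.** *Let $N\ge B$ and $0\le L\le T$ be integers. Consider the linear kernel on the unit ball of $\mathbb R^{N+1}$ and $f=\mathbf e_1+\dots+\mathbf e_N$. For every learner with budget $B$, there is a sequence with $L_T(f)=R_T(f)=L$ and*

$$\mathbb E|M_T|\ge\tfrac12\big(L+\Delta(f)(T-L)\big)\ge\tfrac14\big(L+\Delta(f)T\big).$$

*If the learner is deterministic and $N>B$, there is a sequence with $y_tf(\mathbf x_t)=1$ for all $t$ and $|M_T|=T$.*

## 3 Thintron

Suppose that $L_T(f)=0$ and that Perceptron has made $n=B+1$ updates. Its hypothesis $w$ then satisfies $\|f-w\|^2\le\|f\|^2-n$. So when the deficit is small, running out of memory certifies that $w$ is close to $f$, and a few free slots suffice to learn the remainder $f-w$. Two difficulties remain. We must free these slots while changing few predictions, and we must decide how many to free without knowing $f$.

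Plain random removal does not solve the first difficulty. If the stored vectors alternate between $z$ and $-z$, deleting $h\le n/2$ of them changes the prediction on $z$ by about $\sqrt h$. With projection, the change can be reduced to $O(\sqrt{h/n})$ in every fixed direction.

Let $w=z_1+\dots+z_n$, let $1\le h\le n/2$ be an integer, and put $q=1-h/n$. Draw independent Bernoulli$(q)$ variables $b_1,\dots,b_n$, conditioned on at least $h$ of them being zero. Let $r_i$ be the component of $z_i$ orthogonal to $\mathrm{span}\{z_j:j<i,\ b_j=1\}$. We keep the examples with $b_i=1$ and replace $w$ by

$$\bar w=\sum_{i=1}^n\Big(z_i-r_i+\frac{b_i}{q}\,r_i\Big). \tag{5}$$

**Lemma 1.** *The hypothesis $\bar w$ lies in the span of the kept examples. For every fixed $z$ with $\|z\|\le1$,*

$$\mathbb E\langle\bar w-w,z\rangle^2\le\frac{2hn}{(n-h)^2}\le\frac{8h}{n}.$$

For the second difficulty, we adjust $h$ according to how quickly mistakes accumulate. We call the resulting algorithm Thintron (thinned Perceptron).

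> **Algorithm 1: Thintron**
>
> Set $n=B+1$ and $h=1$. Repeat the following *epoch*.
>
> 1. Empty the active set and set $w=0$. Predict $\mathrm{sign}(w(\mathbf x_t))$, and update $w\leftarrow w+z_t$ whenever $\langle w,z_t\rangle\le0$. Stop at the $n$-th update.
> 2. Compute $\bar w$ by (5) and remove the examples that are not kept.
> 3. Execute $\lceil n/h\rceil$ *runs*. A run starts from $u=\bar w$, predicts $\mathrm{sign}(u(\mathbf x_t))$, and updates $u\leftarrow u+z_t/2$ whenever $\langle u,z_t\rangle\le0$. At its $h$-th update it ends and discards the examples that it added.
> 4. If the epoch lasted more than $s_h=n^2/(128h)$ rounds, set $h\leftarrow\max\{1,h/2\}$. Otherwise set $h\leftarrow2h$.

An epoch lasts at least $2n$ rounds, so $h$ is doubled only if $h\le n/256$. Hence $h\le n/2$ throughout. At most $n-1$ examples are stored between rounds of Step 1, and at most $(n-h)+(h-1)$ between rounds of Step 3. Both numbers equal $B$.

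Step 2 is a Gram–Schmidt computation on the kernel matrix. It takes time $O(B^3)$ and occurs at most once in $n$ rounds. The space complexity and the average per-round time complexity are therefore $O(dB+B^2)$.

## 4 Theoretical Analysis

**Theorem 2 (Mistake Bound).** *For every $\mathcal I_T$ and every $f\in\mathcal H$, Thintron satisfies (3).*

For separable sequences with a known norm, one epoch is enough and the constants are small.

**Corollary 1.** *Let $L_T(f)=0$ and $\|f\|^2\le N$, and suppose that $h=\max\{1,\lceil4(N-n)\rceil\}$ is at most $n/2$. Execute one epoch with this $h$, with no limit on the number of runs. Then*

$$\mathbb E|M_T|\le\frac{8hn}{(n-h)^2}\,T+n+h.$$

### Comparison with Previous Results

Let $\|f\|^2=B+1$ and $y_tf(\mathbf x_t)=1$ for all $t$. By Theorem 1, Ahpatron and Forgetron can err on every round. To apply (1), we must shrink $f$ into the permitted ball. This creates a loss above $2T/(\gamma+1)$, so the bound exceeds $T$. The $O(UT/\sqrt B)$ regret bound of BOGD is also of order $T$ at this norm.

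In contrast, Corollary 1 gives

$$\mathbb E|M_T|\le \frac{8(B+1)}{B^2}\,T+B+2,$$

and Theorem 1 shows that no learner can guarantee less than $T/(2(B+1))$.

### A Refined Result

The term $\sqrt{TL_T(f)}$ in (3) is larger than the term $L_T(f)$ in the lower bound. To find the true rate, we drop the requirement of efficiency and allow nonlinear functions of the kernel values.

A *$\Lambda$-rule* on a finite list of examples is a function

$$\psi(\mathbf x)=G\big(\kappa(\mathbf x_{i_1},\mathbf x),\dots,\kappa(\mathbf x_{i_k},\mathbf x)\big),\qquad k\le B,$$

where the $\mathbf x_{i_j}$ belong to the list and $G:[-1,1]^k\to[-1,1]$ is $\Lambda$-Lipschitz in the maximum norm. Its *error* is the average of $(1-y\psi(\mathbf x))/2$ over the list.

The next theorem shows that, asymptotically, nothing is lost by receiving the examples in an adversarial order and discarding them irrevocably.

**Theorem 3 (Reduction).** *For all $B,\Lambda$ and $\eta\in(0,1)$, there are a learner with budget $B$ and a number $T_0$, depending only on these three parameters, with the following property. Let $\rho$ map examples to $[0,\Lambda]$. Suppose that every finite list of examples from $\mathcal I_T$, with repetitions allowed, has a $\Lambda$-rule whose error is at most the average of $\rho$ over the list. Then*

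$$\mathbb E|M_T|\le\sum_{t=1}^T\rho(\mathbf x_t,y_t)+\eta T+T_0.$$

It remains to prove that good rules exist. The constructions may use $f$, since the learner never has to carry them out.

**Lemma 2.** *Let $\|f\|^2\le B$ and $0<\delta\le1/32$. Every finite list on which $f$ has average ramp loss $\lambda$ has a $20B\delta^{-3/2}$-rule with error $O(\lambda+\delta)$.*

The construction has two stages. The first selects misclassified examples so that they also represent, in a spectral sense, the region where a vote of the successive hypotheses fails. The second selects only examples that are misclassified with high confidence. These make twice the usual progress per slot, which recovers the budget lost to noise. The rule follows the final hypothesis when it is confident, and follows the vote otherwise.

**Lemma 3.** *Let $N\ge\max\{B,\|f\|^2\}$. Every finite list on which $f$ has zero hinge loss has a $\Lambda$-rule with error at most $\frac12-\frac{B}{28N}$, where $\Lambda$ depends only on $B$.*

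**Theorem 4 (Optimal Mistake Rate).** *There is an absolute constant $C$ such that, for every $B$, some learner with budget $B$ satisfies, for all $\mathcal I_T$ and $f\in\mathcal H$,*

$$\mathbb E|M_T|\le C\big(R_T(f)+\Delta(f)\,T\big)+o(T).$$

*If $L_T(f)=0$ and $N\ge\max\{B,\|f\|^2\}$, the same learner satisfies*

$$\mathbb E|M_T|\le\Big(\frac12-\frac{B}{28N}\Big)T+o(T).$$

*The $o(T)$ terms depend only on $B$ and $T$.*

The first bound matches Theorem 1, and it cannot be achieved deterministically. Indeed, take $N=B+1$ in the last part of Theorem 1 and rescale $f$ to norm $\sqrt B$. Its hinge loss is at most $T/(2B)$, while the deterministic learner makes $T$ mistakes.

Let $\mathrm{Rate}(B,N)$ be the infimum over learners of $\limsup_{T}\sup\mathbb E|M_T|/T$. The supremum ranges over kernels and sequences with $L_T(f)=0$ for some $\|f\|^2\le N$. Theorems 1 and 4 give the following.

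**Corollary 2.** *For all integers $N>B\ge 1$,*

$$\mathrm{Rate}(B,N)=\Theta\Big(1-\frac BN\Big)\qquad\text{and}\qquad\frac12-\mathrm{Rate}(B,N)=\Theta\Big(\frac BN\Big).$$

**Remark 1.** Theorem 4 identifies the minimax rate but does not give a practical algorithm. Its learner stores only $B$ examples, but it also keeps very large tables of counts, and the $o(T)$ term becomes negligible only for enormous $T$. We have not optimized $C$.

## 5 Conclusion

Against an oblivious adversary, the cost of an insufficient budget is proportional to the missing fraction of the budget. Thintron attains this rate efficiently on separable sequences. With noise, the optimal rate is the deficit plus the average loss, up to a constant factor.

Two questions remain open. The first is whether an efficient algorithm can replace $\sqrt{TL_T(f)}$ in (3) by $L_T(f)$. The second is whether $\mathrm{Rate}(B,N)$ is exactly $\frac12(1-B/N)$.

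---

## A Proof of Theorem 1

Let the labels be independent uniform signs. On the first $L$ rounds put $\mathbf x_t=\mathbf e_{N+1}$. On each of these rounds $f$ has loss $1$ and the learner errs with probability $1/2$.

On the other rounds put $\mathbf x_t=y_t\mathbf e_{i_t}$, with $i_t$ independent and uniform in $[N]$. Then $y_tf(\mathbf x_t)=1$. Given the past, with probability at least $1-B/N$ no stored instance equals $\pm\mathbf e_{i_t}$. In that case the available kernel values do not depend on $y_t$, and the learner errs with probability $1/2$. Averaging gives a fixed sequence that satisfies the first inequality. The second follows from $L+\Delta(f)(T-L)\ge\max\{L,\Delta(f)T\}$.

Against a deterministic learner with $N>B$, always choose an index $i_t$ that is not represented in $S_t$. The prediction is the same for $\mathbf e_{i_t}$ and $-\mathbf e_{i_t}$, so we can take $y_t=-\hat y_t$ and $\mathbf x_t=y_t\mathbf e_{i_t}$. ∎

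## B Proof of Lemma 1

Each $z_i-r_i$ lies in the span of the kept examples, and so does $r_i$ when $b_i=1$. This proves the first claim.

For the second, we first ignore the conditioning. We have $\bar w-w=\sum_i(b_i/q-1)r_i$, and $r_i$ depends only on $b_1,\dots,b_{i-1}$. The terms are therefore martingale differences, and

$$\mathbb E\langle\bar w-w,z\rangle^2=\frac{1-q}{q}\sum_i\mathbb E\langle r_i,z\rangle^2=\frac{1-q}{q^2}\,\mathbb E\sum_ib_i\langle r_i,z\rangle^2 .$$

The vectors $r_i$ with $b_i=1$ are orthogonal and have norm at most $1$. By Bessel's inequality, the last sum is at most $1$.

The number of zeros is binomial with integer mean $h$, and an integer mean of a binomial distribution is also a median (Jogdeo and Samuels 1968). So the conditioning event has probability at least $1/2$, and conditioning at most doubles the expectation. Finally, $2(1-q)/q^2=2hn/(n-h)^2\le 8h/n$. ∎

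## C Proof of Theorem 2 and Corollary 1

Let $\ell_t$ be the hinge loss of $f$ at round $t$. Put $L=L_T(f)$ and $\sigma=\max\{0,\|f\|^2-B\}$.

**One epoch.** An update in Step 1 decreases $\|f-w\|^2$ by

$$2\langle f-w,z_t\rangle-\|z_t\|^2\ge1-2\ell_t.$$

If $L'$ is the loss of $f$ during Step 1, then at the end of that step

$$\|f-w\|^2\le\|f\|^2-n+2L'\le\sigma-1+2L'. \tag{6}$$

Put $\xi=\bar w-w$ and $g=f+\xi$. Every run starts with $\|g-u\|^2=\|f-w\|^2$. An update in a run decreases $\|g-u\|^2$ by

$$\langle g-u,z_t\rangle-\tfrac14\|z_t\|^2\ \ge\ \tfrac34-\ell_t+\langle\xi,z_t\rangle\ \ge\ \tfrac12-\ell_t-\langle\xi,z_t\rangle^2 .$$

Hence every completed run satisfies

$$\frac h2\le\|f-w\|^2+\sum_{t\in\text{run}}\big(\ell_t+\langle\xi,z_t\rangle^2\big). \tag{7}$$

In the setting of Corollary 1, (6) gives $\|f-w\|^2\le h/4$. By (7), each completed run has $h\le4\sum_{t\in\text{run}}\langle\xi,z_t\rangle^2$. Step 1 and the unfinished run make at most $n+h$ updates, and every mistake causes an update. The sequence does not depend on $\xi$, so Lemma 1 proves the corollary.

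**Short epochs.** Fix a power of two $h^*\ge\max\{1,8\sigma\}$. Call a completed epoch *short* if it lasted at most $s_h$ rounds, and *long* otherwise. Call it *noisy* if the loss of $f$ in it exceeds $h^*/16$.

For each execution of Step 2, let $X$ be the sum of $\langle\xi,z_t\rangle^2$ over the next $\lfloor s_h\rfloor$ rounds, truncated at $T$. The sum is taken whether or not the epoch lasts that long. Call the execution *unlucky* if $X\ge n/4$. Given the past, Lemma 1 yields $\mathbb EX\le 8hs_h/n=n/16$. So each execution is unlucky with conditional probability at most $1/4$.

Consider a short epoch with $h\ge h^*$ that is not noisy. Sum (7) over its $k=\lceil n/h\rceil$ runs and use (6):

$$\frac{kh}2\le k\Big(\sigma+\frac{h^*}8\Big)+X\le\frac{kh}4+X .$$

Thus $X\ge n/4$. Every short epoch with $h\ge h^*$ is therefore noisy or unlucky.

**Counting epochs.** Let $K$ be the number of completed epochs. The quantity $|\log_2(h/h^*)|$ starts at $\log_2h^*$. It decreases by one after a short epoch with $h<h^*$ and after a long epoch with $h>h^*$. After each of the other $K'$ epochs it increases by at most one. Hence $K\le2K'+\log_2h^*$.

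Each of these $K'$ epochs is noisy, unlucky, or longer than $s_{h^*}$. Step 2 is executed at most $K+1$ times, so

$$\mathbb EK'\le\frac{16L}{h^*}+\frac{\mathbb EK+1}4+\frac{128h^*T}{n^2}.$$

It follows that

$$\mathbb EK\le\frac{64L}{h^*}+\frac{512h^*T}{n^2}+1+2\log_2h^* .$$

An epoch has at most $2n+h\le5n/2$ updates. Therefore

$$\mathbb E|M_T|=O\Big(\frac{nL}{h^*}+\frac{h^*T}n+n\ln(2h^*)\Big). \tag{8}$$

**Choice of $h^*$.** Let $x=\max\{8\sigma,\,n\sqrt{L/T}\}$. There are three cases.

- **Case 1:** $x\ge n$. Then $\Delta(f)\ge1/9$ or $L\ge T$, and (3) follows from $|M_T|\le T$.
- **Case 2:** $1\le x<n$. Then $\sigma=\Delta(f)\|f\|^2\le\frac98n\Delta(f)$. Take $h^*\in[x,2x)$ in (8). Since $nL/x\le\sqrt{TL}$ and $xT/n\le9\Delta(f)T+\sqrt{TL}$, we obtain (3).
- **Case 3:** $x<1$. Then $\sigma<1/8$, and (6) gives $L'\ge7/16$ in every completed epoch. So $|M_T|\le\frac52n(\frac{16}7L+1)$. Also $x<1$ implies $nL\le\sqrt{TL}$, and (3) follows. ∎

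## D Proof of Theorem 3

We prove the bound with $10\eta$ in place of $\eta$, which suffices. All parameters chosen below depend only on $B,\Lambda,\eta$. For a distribution $\nu$, we write $\nu(\cdot)$ for expectation.

**Step 1: Replacing kernel values by coins.** Choose an integer $s$ with $\Lambda\sqrt{B/s}\le\eta$. Let $S$ be a tuple of $B$ instances. The *signature* of $\mathbf x$ is the random vector whose $i$-th coordinate is the average of $s$ independent signs with mean $\kappa(S_i,\mathbf x)$. A *table* maps signatures to $\{-1,1\}$. There are finitely many tables. Let $e_\nu(S,G)$ be the probability that the table $G$ misclassifies an example drawn from $\nu$.

Consider a $\Lambda$-rule on a list with at least $B$ entries. By merging repeated arguments and adding unused ones, we may assume that it uses exactly $B$ distinct positions of the list. The expected distance between the signature and the vector of kernel values is at most $\sqrt{B/s}$. So evaluating the rule at the signature increases its error by at most $\eta$. The resulting error is affine in the value assigned to each signature, so some table does at least as well.

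**Step 2: A random tuple is good with positive probability.** Let $\nu$ be any distribution on the examples of $\mathcal I_T$. Call $S$ *good* if $\min_Ge_\nu(S,G)\le\nu(\rho)+3\eta$.

Draw a list of $m$ independent examples from $\nu$. Given the examples at $B$ fixed positions, the other $m-B$ remain independent, and the fixed positions affect an average error by at most $B/m$. Apply Hoeffding's inequality with a union bound over the tables and the at most $m^B$ tuples of distinct positions. For large $m$, with probability at least $1/2$, all the corresponding errors on the list are within $\eta$ of their values under $\nu$, and so is the average of $\rho$.

On this event, the hypothesis of the theorem and Step 1 show that some tuple of distinct positions is good. Each such tuple has law $\nu^B$. By the union bound, a tuple drawn from $\nu^B$ is good with probability at least $\pi=1/(2m^B)$.

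**Step 3: Training on independent examples.** A *trial* empties the active set, stores $B$ new examples, and tests every table on the next $m'$ examples. Its *score* is the least empirical error of a table. Choose $K$ with $(1-\pi)^K\le\eta$, and let $K'=\lceil K/\eta\rceil$.

Execute $K$ trials and record the least score. Then execute up to $K'$ further trials, stopping at the first whose score is at most the record. Keep the tuple and the best table of the last trial executed. This procedure has budget $B$. We allot it $p=(K+K')(B+m')$ training examples, and it ignores any that are left over.

Suppose that these examples are drawn independently from $\nu$. For the analysis, define all $K+K'$ trials, including those not executed. Each of the following events has probability at most $\eta$:

- None of the first $K$ tuples is good. This follows from the choice of $K$.
- Some empirical error differs from the true error by more than $\eta$. This follows from Hoeffding's inequality for large $m'$.
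- All of the last $K'$ scores exceed the record. By exchangeability, this has probability at most $K/(K+K')$.

Outside these events, the selected pair has error at most $\nu(\rho)+5\eta$. So the procedure errs on a fresh example from $\nu$ with probability at most $\nu(\rho)+8\eta$.

**Step 4: Changing the distributions.** Let $F$ be the probability that the procedure, trained on $p$ given examples, errs on a given $(p+1)$-th example. The outcome is determined by the labels and by $s$ signs for each pair $i\ne j$, each equal to $\pm1$ with probability $(1\pm\kappa(\mathbf x_i,\mathbf x_j))/2$. Hence $F$ is a fixed polynomial in the labels and the values $\kappa(\mathbf x_i,\mathbf x_j)$, $i\neq j$.

Let $k$ be its degree, and define

$$\Phi(\mathbf x,y)=3^{-k/2}\big(1,\,y,\,\kappa(\mathbf x,\cdot)\big)^{\otimes k}\in(\mathbb R^2\oplus\mathcal H)^{\otimes k}.$$

Then $\|\Phi\|\le1$. If all examples but one are fixed, each monomial is a linear functional of $\Phi$ at the remaining example, with norm at most $3^{k/2}$. So $F$ is such a functional with norm at most $A$, where $A$ is $3^{k/2}$ times the sum of the absolute coefficients of $F$.

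Let the $p+1$ examples be independent with laws $\nu_1,\dots,\nu_{p+1}$. Replacing these laws by $\nu$ one at a time, and using Step 3, gives

$$\mathbb EF\le\nu(\rho)+8\eta+A\sum_{i=1}^{p+1}\|\nu_i(\Phi)-\nu(\Phi)\|. \tag{9}$$

**Step 5: A random time scale.** Let $a=\lceil p/\eta\rceil$, $J=\lceil(aA/\eta)^2\rceil$ and $T_0=a^J$. Divide time into segments of length $T_0$. An unfinished last segment costs at most $T_0$ mistakes.

In each segment, the learner draws $j$ uniformly from $[J]$. It cuts the segment into blocks of length $a^j$, and each block into $a$ equal cells. In each block, it trains the procedure on one independent, uniformly random round from each of the first $p$ cells, predicting arbitrarily in those cells. It uses the selected tuple and table in the remaining cells.

Let $\nu$ be the empirical distribution of a block, and let $\nu_1,\dots,\nu_a$ be those of its cells. Apply (9) to each cell after the $p$-th. Since $p/a\le\eta$, the expected mistake rate in the block is at most

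$$\nu(\rho)+9\eta+A\sum_{i=1}^a\|\nu_i(\Phi)-\nu(\Phi)\|. \tag{10}$$

Pick a uniformly random round of the segment, and let $\Phi_j$ be the average of $\Phi$ over the block of length $a^j$ that contains it. Then $\Phi_J,\dots,\Phi_0$ is a martingale in the unit ball of a Hilbert space, so

$$\sum_{j=1}^J\mathbb E\|\Phi_{j-1}-\Phi_j\|^2\le1.$$

By the Cauchy–Schwarz inequality, the last term of (10), averaged over blocks and over $j$, is at most $aA/\sqrt J\le\eta$. Summing over the segments concludes the proof. ∎

## E Proof of Lemma 2

We work in the finite-dimensional span of $f$ and the vectors $z$ of the list. Let $\nu$ be the uniform distribution on the list and $\ell(z)$ the ramp loss of $f$. Put

$$c(z)=\min\{1,\,2\ell(z)+3\delta\},\qquad \bar c=\nu(c)\in(0,\,2\lambda+3\delta].$$

**Regularized projections.** For a sequence $S=(z_1,\dots,z_k)$ from the list, let

$$D(S)=\min_{\mathbf a\in\mathbb R^k}\Big\|f-\sum_ia_iz_i\Big\|^2+\delta\|\mathbf a\|_2^2\ \le B .$$

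For the minimizer, write $w_S=\sum_ia_iz_i$ and $e_S=f-w_S$. Optimality gives $\langle e_S,z_i\rangle=\delta a_i$, and hence

$$\|e_S\|^2+\sum_i\langle e_S,z_i\rangle^2\le D(S). \tag{11}$$

If $k\le B$, then $\|\mathbf a\|_1\le B/\sqrt\delta$. Appending $z$ and optimizing only its coefficient gives

$$D(S,z)\le D(S)-\langle e_S,z\rangle^2/(1+\delta). \tag{12}$$

**First stage.** We choose $z_1,z_2,\dots$ in turn. Let $w_k$ and $D_k$ correspond to the first $k$ choices, and define

$$Q_k=\{z:\langle w_k,z\rangle\le\delta\},\qquad\Sigma_k=\nu\big(\mathbb I_{Q_k}zz^\top\big).$$

If some $Q_k$ with $k\le B$ contains no example of the list, then $\mathrm{clip}(w_k/\delta)$ has error zero and we are done. Otherwise we choose $z_{k+1}\in Q_k$.

Any such choice decreases $D$ by at least $1-c(z_{k+1})$. This is trivial if $c(z_{k+1})=1$. If not, (12) gives a decrease of at least $(1-\ell-\delta)^2/(1+\delta)\ge1-2\ell-3\delta$. With $C_k=\sum_{i\le k}c(z_i)$, we obtain

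$$D_k\le B-k+C_k. \tag{13}$$

Together with $z_{k+1}$ we choose a weight $\omega_k>0$. Put

$$W_k=\sum_{i<k}\omega_i,\qquad V_k=I+\sum_{i\le k}z_iz_i^\top-\sum_{i<k}\omega_i\Sigma_i .$$

We claim that the choices can be made so that $V_k\succ0$ and

$$\Psi_k:=\frac{\nu\big(c\,z^\top V_k^{-1}z\big)}{\bar c}+\exp\big(4C_k-270\,\bar c\,W_k\big)\le2. \tag{14}$$

Both statements hold for $k=0$. Assume that they hold for $k$. Choose $\omega=\omega_k>0$ so that $V'=V_k-\omega\Sigma_k\succ0$ and

$$\omega\,\nu\big(\mathbb I_{Q_k}(1+z^\top V'^{-1}z)\big)=1. \tag{15}$$

Such an $\omega$ exists because the left side increases continuously from $0$ to $\infty$ on the interval of $\omega\ge0$ where $V'\succ0$. Let $X=\omega V'^{-1/2}\Sigma_kV'^{-1/2}$. By (15), $\mathrm{tr}\,X\le1$. Thus $V_k\preceq2V'$, and so $V'^{-1}\preceq2V_k^{-1}$.

Draw $z_{k+1}$ with density $\omega\,\mathbb I_{Q_k}(1+z^\top V'^{-1}z)$ relative to $\nu$. Then $V_{k+1}=V'+z_{k+1}z_{k+1}^\top\succ0$. The Sherman–Morrison formula and $I-X\preceq(I+X)^{-1}$ give

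$$\mathbb EV_{k+1}^{-1}=V'^{-1}-\omega V'^{-1}\Sigma_kV'^{-1}\preceq V_k^{-1}.$$

So the first term of $\Psi$ does not increase in expectation. For the second term, (14) gives

$$\mathbb Ec(z_{k+1})\le\omega\Big(\bar c+2\nu\big(c\,z^\top V_k^{-1}z\big)\Big)\le5\bar c\,\omega .$$

Since $0\le c\le1$, convexity yields

$$\mathbb Ee^{4c(z_{k+1})}\le1+5(e^4-1)\bar c\,\omega\le e^{270\bar c\omega}.$$

Hence $\mathbb E\Psi_{k+1}\le\Psi_k$, and some $z_{k+1}\in Q_k$ preserves (14). This proves the claim.

Stop at the first $\tau$ with $D_\tau\ge2(B-\tau)$. Then $1\le\tau\le B$, and

$$D_\tau\le D_{\tau-1}<2(B-\tau+1). \tag{16}$$

By (13), $D_\tau\le D_\tau/2+C_\tau$. Writing $W=W_\tau$ and using (14), we get

$$D_\tau\le2C_\tau\le0.35+135\,\bar c\,W. \tag{17}$$

**Second stage.** Call $z$ *clean* if $\ell(z)\le1/16$. The examples that are not clean have mass at most $16\lambda$. Starting from $S=(z_1,\dots,z_\tau)$, append a clean $z$ with $\langle w_S,z\rangle\le-1/2$ as long as one exists. By (12), each step decreases $D$ by at least $(23/16)^2/(1+\delta)\ge2$. By (16), there are at most $B-\tau$ steps.

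The final sequence thus has length at most $B$. Its hypothesis $u$ satisfies $\langle u,z\rangle>-1/2$ for every clean $z$. Let $e=f-u$.

**The rule.** There are two cases.

**Case 1:** $D_\tau\le0.7$. Then $\|e\|^2\le 0.7$, and every clean $z$ has $\langle u,z\rangle\ge15/16-\sqrt{0.7}>1/12$. The rule $\mathrm{clip}(12u)$ has error at most $16\lambda$.

**Case 2:** $D_\tau>0.7$. By (17), $D_\tau\le270\,\bar c\,W$. Define

$$p(z)=\sum_{k<\tau}\frac{\omega_k}W\,\mathbb I_{Q_k}(z),\qquad v(\mathbf x)=\sum_{k<\tau}\frac{\omega_k}W\,\mathrm{clip}\big(w_k(\mathbf x)/\delta\big),\qquad\psi=\mathrm{clip}(12u+8v).$$

We have $|v|\le1$ and $yv(\mathbf x)\ge1-2p(z)$. Consider a clean example.

- If $p(z)\le1/16$, then $y(12u+8v)(\mathbf x)\ge-6+7=1$.
- If $\langle e,z\rangle\le1/6$, then $y(12u+8v)(\mathbf x)\ge12(\frac{15}{16}-\frac16)-8>1$.

In both situations $\psi(\mathbf x)=y$. Every other clean example has $p(z)\langle e,z\rangle^2>1/576$. Since $V_\tau\succ0$, (11) for the final sequence gives

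$$W\,\nu\big(p\,\langle e,z\rangle^2\big)=\sum_{k<\tau}\omega_k\,e^\top\Sigma_ke\le\|e\|^2+\sum_{i\le\tau}\langle e,z_i\rangle^2\le D_\tau\le270\,\bar c\,W .$$

By Markov's inequality, the error of $\psi$ is at most $16\lambda+576\cdot270\,\bar c=O(\lambda+\delta)$.

Finally, $u$ and each $w_k$ are $B/\sqrt\delta$-Lipschitz in the kernel values. So every rule above has Lipschitz constant at most $(12+8/\delta)B/\sqrt\delta\le20B\delta^{-3/2}$. ∎

## F Proof of Lemma 3

We again work in the span of the list. Let $\mu$ be the point of least norm in the convex hull of the vectors $z$. Since $\langle f,\mu\rangle\ge1$, every $z$ in the list satisfies

$$\langle\mu,z\rangle\ge\|\mu\|^2\ge1/N.$$

Let $\pi$ be a distribution on the list with mean $\mu$. Put $\Sigma=\pi(zz^\top)$ and $m=\lceil B/2\rceil$.

Draw $z'_1,\dots,z'_m$ independently from $\pi$, and let $A_k=I+\sum_{i\le k}z_i'z_i'^\top$. By the Sherman–Morrison formula,

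$$A_k^{-1}z'_{k+1}z_{k+1}'^\top A_k^{-1}\preceq2\big(A_k^{-1}-A_{k+1}^{-1}\big).$$

Let $A=A_k$ for an independent uniform $k\in\{0,\dots,m-1\}$. Taking expectations and telescoping gives

$$\mathbb E\big[A^{-1}\Sigma A^{-1}\big]\preceq\frac2mI. \tag{18}$$

Draw further independent samples $z_1,\dots,z_m$ from $\pi$, and define

$$g_j=(I-A^{-1})\mu+A^{-1}z_j=z_j+\sum_{i\le k}\big\langle A^{-1}(\mu-z_j),z_i'\big\rangle z_i' .$$

Then $\|g_j\|\le2$. Given $A$, the $g_j$ are independent with mean $\mu$. Together they use at most $2m-1\le B$ examples, with coefficients of absolute value at most $2$. Set $\psi_0=0$ and

$$\psi_j=\psi_{j-1}+(1-|\psi_{j-1}|)\,\mathrm{clip}(g_j/3).$$

This recursion stays in $[-1,1]$, and $\psi_m$ is a $\Lambda$-rule with $\Lambda$ depending only on $B$. The clipping is inactive on actual instances.

Fix an example of the list, and let $Y_j=y\psi_j(\mathbf x)$ and $\alpha=\mathbb EY_m$. Write $Y_j=P_j+Z_j$, where

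$$P_j=\frac{\langle\mu,z\rangle}3\sum_{i\le j}(1-|Y_{i-1}|),\qquad Z_j=\frac13\sum_{i\le j}(1-|Y_{i-1}|)\big\langle A^{-1}(z_i-\mu),z\big\rangle .$$

The process $P_j$ is nonnegative and nondecreasing. The process $Z_j$ is a martingale, and (18) gives $\mathbb EZ_j^2\le2/9$. Hence $\mathbb EP_m=\alpha$ and $\mathbb E|Y_j|\le\alpha+1/2$. Substituting into the definition of $P_m$,

$$\alpha\ge\frac1{3N}\sum_{i\le m}\big(1-\mathbb E|Y_{i-1}|\big)\ge\frac m{3N}\Big(\frac12-\alpha\Big).$$

Therefore

$$\alpha\ge\frac m{6N+2m}\ge\frac B{12N+2B}\ge\frac B{14N}.$$

Averaging over the list shows that some realization of $\psi_m$ has error at most $\frac12-\frac B{28N}$. ∎

## G Proof of Theorem 4

Let $\theta=\min\{1,\sqrt B/\|f\|\}$. The ramp loss of $\theta f$ exceeds that of $f$ by at most $1-\theta\le\Delta(f)$ on every example. Apply Lemma 2 to $\theta f$. It shows that the hypothesis of Theorem 3 holds with

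$$\rho=C\big(\ell+\Delta(f)+\delta\big),$$

where $\ell$ is the ramp loss of $f$ and $C$ is absolute. If $L_T(f)=0$, Lemma 3 shows that the hypothesis also holds with the constant function $\rho=\frac12-\frac B{28N}$. A single $\Lambda\ge 3C$, depending only on $B$ and $\delta$, serves in both cases.

Take $\eta=\delta=1/(32k)$. Theorem 3 gives a learner $\mathcal A_k$, independent of $f$, that satisfies both claimed bounds with $O(T/k)+T_k$ in place of $o(T)$. We may assume that the $T_k$ are increasing positive integers.

Run $\mathcal A_1,\mathcal A_2,\dots$ in turn, each from an empty active set, and give $\mathcal A_k$ a period of $kT_{k+1}$ rounds. The main terms of both bounds add up over the periods. For $k\ge2$, the term $T_k$ equals the length of the preceding, completed period divided by $k-1$. Thus the total remainder is

$$T_1+O\Big(\sum_{t\le T}1/k(t)\Big),$$

where $k(t)$ is the period that contains round $t$. Since $k(t)\to\infty$, this is $o(T)$. It depends only on $B$ and $T$. ∎
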